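# Exact Convergence Asymptotics of the Bouncy Particle Sampler on Targets with Polynomial Tails

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the unit-speed Bouncy Particle sampler with refresh rate asymptotic to $s/|x|$. The target $\pi$ has polynomial tails of index $r$ and an asymptotically homogeneous log-gradient, as Student distributions do. For every dimension $d$ and all $r,s>0$, we show that the total variation distance to stationarity at time $t$ is asymptotic to $2K\,\pi(|x|>t)$, where $K$ is the $r$-th moment of the lifetime of a self-similar process. A similar formula holds in $f$-norm. These results hold from every starting state if the tails are isotropic, and from almost every state otherwise. We evaluate $K$ in closed form when $d=1$. For isotropic tails with $r$ fixed and $d\to\infty$, we find the leading term of $K$ and characterise the choices of $s$ which minimise it.

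## 1. Introduction.

The Bouncy Particle sampler [4] is a non-reversible Markov chain Monte Carlo algorithm which runs in continuous time. A particle travels along straight lines at unit speed, reflects at random times off the contours of the target density $\pi$, and occasionally refreshes its direction. For suitable light-tailed targets it converges exponentially quickly [5, 7]. For targets with polynomial tails, its bounded speed rules this out. It is then natural to ask how large the error at time $t$ is, and how it depends on the refresh rate.

Subgeometric $L^2$ bounds were obtained in [1] for refresh rates which are bounded below. For one-dimensional Student targets with $r$ degrees of freedom, convergence in total variation holds at every polynomial order below $r$ and at no order above $r$ [15, 17]; the order $r$ itself was left open in [17]. More recently, [9] bounded the acceleration which non-reversible lifts can give in the subgeometric setting, and [14] recovered exponential convergence for a different sampler whose speed is unbounded.

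The closest earlier result is due to Roberts and Rosenthal [15, Theorem 8]. They proposed the refresh rate $s/|x|$, and considered tails proportional to $(1+|x|^2)^{-(r+d)/2}$ in $\mathbf R^d$. For sufficiently large $d$, for $r>(2\pi-1)d$, and for a suitable $s$, their theorem gives convergence at every order below $(r+d)\sqrt{2\pi/d}-1$, and at no order above $r$. (The exponent reached in their proof is $(r+d)/\sqrt{2\pi d}-1$.) The two orders differ by a factor of order $\sqrt d$.

Here we replace these bounds by an asymptotic equality. Let $\Pi$ be the stationary law of position and velocity. For all $d$, $r>0$ and $s>0$, we prove (Theorem 8) that
$$\|P^t(z,\cdot)-\Pi\|_{TV}\ \sim\ 2K\,\pi(|x|>t),\qquad t\to\infty,$$
together with the corresponding formula in $f$-norm. The constant is $K=\mathbf E[\zeta^r]$, where $\zeta$ is the time which a scale-invariant version of the sampler takes to reach the origin from the unit sphere. We assume that $\nabla\log\pi$ is asymptotically homogeneous, which allows Student targets with any scale matrix. The result holds for every starting state $z$ when the tails are isotropic, as they are in [15], and for almost every $z$ in general.

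The order of convergence is therefore $r$ whatever the value of $s$, and tuning affects only the constant. For $d=1$ we show (Theorem 10) that
$$K=\frac{2^r\,\Gamma(r+1+s/2)}{\Gamma(r+1)\,\Gamma(1+s/2)}.$$
This includes $s=0$, and so answers the question of [17] for continuous refresh rates. For isotropic tails with $r$ fixed, $d\to\infty$ and $s\sim\sigma\sqrt d$, we show (Theorem 11) that
$$K\ \sim\ \frac1{\Gamma(r+1)}\left(\frac{d^{3/2}}{D(\sigma)}\right)^{r},$$
and that $K$ is of larger order if $s/\sqrt d$ tends to zero or infinity. The function $D$ is, up to a constant factor, the speed function which Bierkens, Kamatani and Roberts [3] found for Gaussian targets. In particular, the best choices of $\sigma$ do not depend on $r$.

Section 2 sets out our assumptions and the scale-invariant process. Section 3 adapts a classical renewal estimate, and Section 4 bounds the time needed to return from the tails. Section 5 proves the main theorem, using time reversal in place of an explicit drift function. Sections 6 and 7 compute the constant in one dimension and in high dimensions. Section 8 proves two auxiliary lemmas.

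## 2. The Sampler and its Tail Process.

Let $\pi=e^{-U}$ be a probability density with $U\in C^1(\mathbf R^d)$, and write $\bar\pi(t)=\pi(|x|>t)$. Let $\Psi$ be the uniform distribution on the unit sphere $\mathbf S$, and let $\Pi=\pi\otimes\Psi$.

The sampler $(X_t,V_t)$ has states $z=(x,v)\in\mathbf R^d\times\mathbf S$ and transition kernels $P^t$. The position moves with velocity $v$. At rate $\lambda(x,v)=(v\cdot\nabla U(x))^+$, the velocity is reflected in the hyperplane orthogonal to $\nabla U(x)$. At rate $\gamma(x)$, it is replaced by an independent draw from $\Psi$. We assume throughout:

**(A1)** For some $r>0$ and $H\in C^1(\mathbf S)$,
$$\nabla U(x)=\nabla U_0(x)+o(1/|x|)\quad\text{as }|x|\to\infty,\qquad U_0(x):=(r+d)\log|x|+H(x/|x|).$$

**(A2)** $|x|\,\gamma(x)\to s<\infty$ as $|x|\to\infty$. If $d\ge2$, then $s>0$, and either $\gamma$ is positive and continuous on $\mathbf R^d$, or $\gamma(x)=s/|x|$ and the origin is removed from the state space. If $d=1$, then $s\ge0$ and $\gamma$ is non-negative and continuous.

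We call the tails *isotropic* if $H$ is constant. When $d=1$ we always take $H=0$. A Student density with $r$ degrees of freedom, any centre and scale matrix $\Sigma$ satisfies (A1) with $H(\omega)=\frac{r+d}2\log(\omega^T\Sigma^{-1}\omega)$.

As in [15], a signed measure $\chi$ has norms $\|\chi\|_f=\sup_{|g|\le f}|\chi(g)|$ and $\|\chi\|_{TV}=\sup_{|g|\le1}|\chi(g)|$. The letters $M$ and $c$ denote positive constants which may change from line to line.

The *tail process* $(Y_t,W_t)$ is the sampler on $\mathbf R^d\setminus\{0\}$ with potential $U_0$ and refresh rate $s/|y|$. It is self-similar: multiplying the initial position by $\rho$ multiplies both space and time by $\rho$. Following Lamperti [12], we often use the *clock* $u=\int_0^t dt'/|Y_{t'}|$. On this clock all event rates are bounded, and the refreshes form a Poisson process of rate $s$. The logarithm $\xi_u$ of the radius at clock time $u$ satisfies
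$$\frac{d\xi}{du}=C:=\frac{Y\cdot W}{|Y|}\in[-1,1].$$
So the process is defined for all $u\ge0$, and its lifetime in real time is
$$\zeta=\int_0^\infty e^{\xi_u}\,du .$$
If $\zeta<\infty$, then $|Y_t|\to0$ as $t\uparrow\zeta$, since $|Y_t|$ is Lipschitz and the clock diverges.

We write $\mathbf P^*_{y,w}$ and $\mathbf E^*_{y,w}$ for the tail process started at $(y,w)$. We omit the subscripts when $(y,w)\sim\mu\otimes\Psi$, where $\mu$ is the probability measure on $\mathbf S$ proportional to $e^{-H}\Psi$. The constant of interest is
$$K:=\mathbf E^*[\zeta^r].$$

The next two lemmas are proved in Section 8. For reversibility up to a velocity flip in general, see [2], and for similar minorisation conditions, see [5, 7]. Let $J(x,v)=(x,-v)$.

**Lemma 1.** *(a) The sampler is non-explosive, and the measure $\Pi(dz)P^t(z,dz')$ is invariant under $(z,z')\mapsto(Jz',Jz)$. In particular, $\Pi$ is stationary.*

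*(b) Suppose $s>0$, and let $A_k$ be the value of $|Y|$ at the $k$-th refresh. Then $\mathbf E^*[A_k^{r+1}]=1$ for all $k$.*

**Lemma 2.** *There are $t_0>0$, $\epsilon\in(0,1)$, and a set $F$ which is the product of a closed ball with $\mathbf S$, such that:*

*(a) $P^{t_0}(z,\cdot)\ge\epsilon\nu$ for all $z\in F$, where $\nu=\Pi(\cdot\mid F)$;*

*(b) for each $R<\infty$ there is $n$ with $\inf_{|x|\le R,\,v}P^{nt_0}((x,v),F)>0$.*

## 3. A Renewal Estimate for Markov Chains.

In this section $P$ is any Markov kernel with a stationary distribution $\Pi$. We suppose that $P(z,\cdot)\ge\epsilon\nu$ for $z\in F$, where $\nu$ is a probability measure, $\nu(F)>0$ and $\Pi(F)>0$. As in the usual splitting construction [13], set
$$Q(z,\cdot)=P(z,\cdot)-\epsilon\mathbf 1_F(z)\,\nu,\qquad g_n=Q^n1,\qquad b_n=\Pi(g_n),\qquad q_n=b_n-b_{n+1}.$$
Thus $Q$ is the chain killed at its first regeneration, and $g_n(z)$ is its probability of surviving $n$ steps.

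Stationarity gives
$$\Pi Q^k-\Pi Q^{k+1}=q_0\,\nu Q^k,\qquad q_0=\epsilon\,\Pi(F).\tag{1}$$
Hence $q_k=q_0\,\nu(g_k)$ is non-increasing, $q_1<q_0$, and
$$q_n\le 2\,b_{\lfloor n/2\rfloor}/n .\tag{2}$$

We use the following observation twice.

**Lemma 3.** *Let $\rho_n>0$ be regularly varying with index $-\alpha$, let $\ell\ge2$ be an integer, and let $0\le\eta<\ell^{-\alpha}$. If $0\le a_n\le M\rho_n+\eta\,a_{\lfloor n/\ell\rfloor}$ for all large $n$, then $a_n=O(\rho_n)$.*

**Proof.** For some $\eta'<1$ and all large $n$, we have $a_n/\rho_n\le M+\eta'a_{\lfloor n/\ell\rfloor}/\rho_{\lfloor n/\ell\rfloor}$. The claim follows by induction. ∎

The next result is a form of the classical remainder estimate in the renewal theorem, due to Rogozin [16] and Frenk [8]; see also [11] for countable chains. We include a proof of the version which we need.

**Proposition 4.** *Suppose that $b_n$ is regularly varying with index $-r<0$. Then $g_n(z)=o(b_n)$ for $\Pi$-almost every $z$. For every $z$ with this property,*
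$$\|P^n(z,\cdot)-\Pi-b_n\Pi+\Pi Q^n\|_{TV}=o(b_n).\tag{3}$$
*Suppose also that $f\ge1$ and $0<p<r$ satisfy $Q^kf(z)\le M(1+k)^pg_k(z)$ and $\nu Q^k(f)\le M(1+k)^p\nu(g_k)$ for all $k$. Then*
$$\|P^n(z,\cdot)-\Pi+\Pi Q^n\|_f=o(n^pb_n).\tag{4}$$

**Proof.** By (2), $q_n=O(b_n/n)$. Since $\nu Q^k(g_n)\le q_n/q_0$, the sum $\sum_jg_{2^j}/b_{2^j}$ is integrable under each $\nu Q^k$. By (1), $\Pi=q_0\sum_k\nu Q^k$, so this sum is finite $\Pi$-almost everywhere. As $g_n$ is non-increasing in $n$, the first claim follows.

Now fix $z$ with $g_n(z)=o(b_n)$, and let $e_n=P^n(z,F)/\Pi(F)-1$. Decomposing at the last regeneration and using (1),
$$P^n(z,\cdot)-\Pi+\Pi Q^n=Q^n(z,\cdot)+\sum_{k<n}e_{n-1-k}\,q_0\,\nu Q^k .\tag{5}$$
Taking total masses gives $(e*q)_n=w_n$, where $w_n:=b_{n+1}-g_{n+1}(z)\sim b_n$. We shall deduce that $e_n\sim b_n$.

Let $\hat q(x)=\sum_kq_kx^k$, so that $\hat q(1)=1$ and
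$$(1-x)\,\hat q(x)=q_0-\sum_{k\ge1}(q_{k-1}-q_k)\,x^k .$$
The coefficients $q_{k-1}-q_k$ are non-negative and sum to $q_0$, and the first is positive. So $\hat q$ has no zero in the closed unit disc. By Wiener's lemma, $1/\hat q(x)=\sum_kc_kx^k$ with $\sum|c_k|<\infty$. Moreover $\sum c_k=1$ and $e=c*w$.

Differentiating $1/\hat q$ gives $kc_k=-\sum_{j\le k}jq_j\,(c*c)_{k-j}$. Put $m_k=\sup_{j\ge k}|c_j|$. The terms with $j\ge k/2$ contribute $O(b_k)$. The others contribute at most $Mm_{\lfloor k/4\rfloor}\sum_{j\le k}jq_j=o(k)\,m_{\lfloor k/4\rfloor}$. Hence $m_k\le Mb_k/k+o(1)\,m_{\lfloor k/4\rfloor}$, and Lemma 3 gives $c_k=O(b_k/k)$.

In the sum $e_n=\sum_kc_kw_{n-k}$, the terms with $k>n/2$ therefore contribute $O(b_n/n)\sum_{j\le n}|w_j|=o(b_n)$. The others contribute $(1+o(1))\,b_n$ by dominated convergence. So $e_n\sim b_n$.

The measure $q_0\nu Q^k$ has mass $q_k=O(b_k/k)$. The same splitting thus shows that the sum in (5) is $b_n\Pi+o(b_n)$ in total variation, which proves (3). Finally, the $f$-norm of the right side of (5) is at most
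$$Mn^pg_n(z)+Mb_n\sum_k(1+k)^pq_k+Mn^p\,\frac{b_n}n\sum_{j\le n}b_j .$$
The middle series converges because $p<r$, so this is $o(n^pb_n)$. ∎

## 4. Return Times from the Tails.

From now on, $Q$, $g_n$, $b_n$ and $q_n$ refer to the skeleton chain $P=P^{t_0}$, with $F$, $\epsilon$ and $\nu$ as in Lemma 2. Call an exponent $\beta>0$ *contracting* if, for some $u>0$,
$$\sup_{y,w\in\mathbf S}\mathbf E^*_{y,w}\big[e^{\beta\xi_u}\big]<1 .\tag{6}$$

**Lemma 5.** *(a) If the tails are isotropic, then every $\beta\in(0,r+1)$ is contracting.*

*(b) In every case, some $\beta>0$ is contracting.*

**Proof.** (a) First switch off the refreshes, and write $\xi^0$ for the resulting log-radius. The distance from the origin to the current line of motion is then conserved, and is at most 1. Each outward stretch of the path begins either at time zero or at a point of closest approach, and hence at radius at most 1. Along such a stretch, the integrated reflection rate is $r+d$ times the increase in $\xi^0$. So, given the past, the radius at which the stretch ends exceeds $\rho\ge1$ with probability at most $\rho^{-(r+d)}$.

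The expected number of stretches begun by clock time $u$ is at most $1+(r+d)u$. Since $\beta<r+d$, it follows that
$$\sup_{y,w\in\mathbf S}\mathbf E^*_{y,w}\big[e^{\beta\xi^0_u}\big]\le M(1+u).$$
If $d=1$ and $s=0$, there is at most one outward stretch, after which $\xi_u\to-\infty$. Then (6) follows by dominated convergence.

Suppose now that $s>0$, and let $m(u)=\mathbf E^*[e^{\beta\xi_u}]$. Since $A_1$ is not constant, Lemma 1(b) and Jensen's inequality give $\mathbf E^*[A_1^\beta]<1$. By isotropy and scaling, the ratios $A_{k+1}/A_k$ are i.i.d. copies of $A_1$. The clock times between refreshes are exponential with rate $s$, so
$$\int_0^\infty m(u)\,du=\frac1s\sum_{k\ge1}\big(\mathbf E^*[A_1^\beta]\big)^k<\infty .$$
By conditioning on the first refresh, the left side of (6) is at most
$$M(1+u)e^{-su}+M\int_0^u s(1+u')e^{-su'}m(u-u')\,du' .$$
This is integrable in $u$, so it is less than 1 for some $u$.

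(b) We may assume that $d\ge2$. Let $\omega_k=Y/|Y|$ at the $k$-th refresh. By scaling, $(\omega_k)$ is a Markov chain. Also, $|\log(A_{k+1}/A_k)|$ is at most the clock time between the two refreshes.

Start from $y\in\mathbf S$ with a fresh velocity. By considering paths with no reflection, we see that the law of the next refresh position dominates a fixed multiple of Lebesgue measure on $\{|y'-y|\le1/2\}$. Hence, given the path of $Y$ up to the $k$-th refresh,
$$\mathbf P^*\big(\log(A_{k+1}/A_k)\in dl,\ \omega_{k+1}\in d\omega\big)\ \ge\ c\,\mathbf 1_{|l|\le1/8}\,\mathbf 1_{|\omega-\omega_k|\le1/8}\;dl\,\Psi(d\omega).\tag{7}$$
Since $\mathbf S$ is compact and connected, $(\omega_k)$ satisfies Doeblin's condition. Solving its Poisson equation gives a constant $a$ and a bounded function $\phi$ such that
$$\Delta_k=\log(A_{k+1}/A_k)+\phi(\omega_{k+1})-\phi(\omega_k)-a$$
are martingale differences.

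By (7), the conditional probability that $|\Delta_k|\ge1/16$ is bounded below. Since $e^x-1-x$ is non-negative, and is bounded below away from $x=0$, the conditional mean of $e^{(r+1)\Delta_k}$ is at least $1+c'$ for some $c'>0$. Lemma 1(b) now gives
$$1=\mathbf E^*[A_k^{r+1}]\ \ge\ c\,(1+c')^k\,e^{(r+1)ak}\qquad\text{for all }k .$$
Therefore $a<0$.

Now start from any $y,w\in\mathbf S$, and let $N$ be the index of the first refresh after clock time $u$. Then $N-1$ has mean $su$. Both $|\log A_1|$ and $|\log A_N-\xi_u|$ have mean at most $1/s$. By optional stopping,
$$\mathbf E^*_{y,w}[\xi_u]\le asu+2/s+2\sup|\phi| .$$
Fix $u$ so large that this is at most $-1$. Since $|\xi_u|\le u$, the left side of (6) is at most $1-\beta+\beta^2u^2$ when $\beta u\le1$. This is less than 1 for small $\beta$. ∎

We next compare the sampler with its tail process.

**Lemma 6.** *Let $R_k\to\infty$ and $(y_k,w_k)\to(y,w)$, with $y\ne0$. The samplers $X^{(k)}$ started at $(R_ky_k,w_k)$ can be coupled with the tail process started at $(y,w)$ so that, almost surely, $X^{(k)}_{R_kt}/R_k\to Y_t$ uniformly on compact subsets of $[0,\zeta)$.*

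**Proof.** The rescaled process is a sampler with potential gradient $R_k\nabla U(R_k\,\cdot)$ and refresh rate $R_k\gamma(R_k\,\cdot)$. By (A1) and (A2), these converge to $\nabla U_0$ and $s/|\cdot|$, uniformly on compact sets which avoid the origin. The reflection maps also converge, since $y\cdot\nabla U_0(y)=r+d\neq0$.

Construct all the processes by thinning the same two planar Poisson processes, one for reflections and one for refreshes, and use the same refreshed velocities. On a compact subinterval of $[0,\zeta)$ the path of $Y$ stays away from the origin, so only finitely many Poisson points are relevant. Almost surely, none of them lies exactly on the acceptance threshold of the tail process. By induction over these points, the same points are accepted for all large $k$, and the positions and velocities converge. ∎

**Proposition 7.** *If $\beta$ is contracting, then for all $n\ge1$ and all $(x,v)$,*
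$$g_n(x,v)\le M\left(\frac{1+|x|}{n}\right)^{\beta}.\tag{8}$$
*Furthermore, if $y\ne0$ and $\mathbf P^*_{y,w}(\zeta=1)=0$, then*
$$\lim_{n\to\infty}g_n(nt_0\,y,\,w)=\mathbf P^*_{y,w}(\zeta>1).\tag{9}$$

**Proof.** Take $u$ as in (6), and define $S_k$ by $\int_0^{S_k}dt/|X_t|=ku$. Up to time $S_1$ we have $e^{-u}\le|X_t|/|x|\le e^u$, and also $S_1\le e^u|x|$. By Lemma 6, bounded convergence and compactness of $\mathbf S\times\mathbf S$, there are $R<\infty$ and $\varrho<1$ with
$$\mathbf E_{x,v}\big[|X_{S_1}|^\beta\big]\le\varrho\,|x|^\beta,\qquad|x|\ge R .$$
Let $N$ be the first $k$ with $|X_{S_k}|<R$. The strong Markov property gives
$$\mathbf E_{x,v}\big[|X_{S_k}|^\beta\mathbf 1_{k<N}\big]\le\varrho^k|x|^\beta,\qquad S_N\le e^u\sum_{k\ge0}|X_{S_k}|\,\mathbf 1_{k<N}.$$
The functional $T\mapsto(\mathbf E[T^\beta])^{1/\max(1,\beta)}$ is subadditive on non-negative random variables, so $\mathbf E_{x,v}[S_N^\beta]\le M|x|^\beta$. The skeleton chain enters $\{|x|\le R+t_0\}$ within $1+S_N/t_0$ steps.

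Since $g_{n+1}\le1-\epsilon P^{nt_0}(\cdot,F)$, Lemma 2(b) gives $n_0$ with $g_{n_0}\le1-c$ on $\{|x|\le R+t_0\}$. Run the killed chain in rounds. In each round, wait until it is in this set, and then take $n_0$ further steps. Each round kills the chain with conditional probability at least $c$. Each round after the first starts at radius at most $R+(n_0+1)t_0$, so its length has bounded conditional $\beta$-th moment. By subadditivity again, the lifetime has $\beta$-th moment at most $M(1+|x|)^\beta$. Markov's inequality gives (8).

For (9), apply Lemma 6 with scale $nt_0$. If $\zeta>1$, then for all large $n$ the sampler avoids $F$ up to time $nt_0$. Hence $\liminf g_n(nt_0y,w)\ge\mathbf P^*_{y,w}(\zeta>1)$.

Conversely, let $\delta,\eta\in(0,1)$. If $\zeta<1-\eta$, then for all large $n$ the skeleton visits $\{|x|\le\delta n\}$ before step $(1-\eta)n$. Applying (8) from that visit,
$$\limsup_{n\to\infty}g_n(nt_0y,w)\le\mathbf P^*_{y,w}(\zeta\ge1-\eta)+M(\delta/\eta)^\beta .$$
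Now let $\delta\to0$ and then $\eta\to0$. ∎

## 5. Exact Convergence Rates.

We can now prove our main result.

**Theorem 8.** *Assume (A1) and (A2). Then $2^r\le K<\infty$. The following statements hold for every starting state $z$ if the tails are isotropic, and for $\Pi$-almost every $z$ in general. First,*
$$\lim_{t\to\infty}\frac{\|P^t(z,\cdot)-\Pi\|_{TV}}{\bar\pi(t)}=2K .$$
*Second, if $0<p<r$ and $f(x,v)=1+|x|^p$, then*
$$\lim_{t\to\infty}\frac{\|P^t(z,\cdot)-\Pi\|_f}{t^p\,\bar\pi(t)}=\frac r{r-p}\;\mathbf E^*[\zeta^{r-p}] .$$

**Proof.** The main task is to find the asymptotics of $b_n$. In the first four steps, $t=nt_0$ whenever $n$ appears.

*Step 1: scaling of the target.* Suppose $d\ge2$, and fix $\omega_0\in\mathbf S$. Integrating (A1) along a path from $t\omega_0$ to $ty$ gives
$$\pi(ty)/\pi(t\omega_0)\to e^{U_0(\omega_0)-U_0(y)},$$
locally uniformly in $y\ne0$. Let $r'<r$ and $\delta>0$. Integrating along rays shows that, for large $t$, this ratio is at most $M|y|^{-d-r'}$ on $\{|y|\ge\delta\}$. Hence $\bar\pi$ is regularly varying with index $-r$. In polar coordinates $y=\rho\omega$,
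$$\frac{t^d\,\pi(ty)}{\bar\pi(t)}\,dy\ \longrightarrow\ r\rho^{-r-1}\,d\rho\,\mu(d\omega),\tag{10}$$
where the densities converge pointwise and are dominated in the same way.

If $d=1$, this argument applies on each half-line separately. The tail process is then symmetric under $(y,w)\mapsto(-y,-w)$, so the contributions of the two half-lines in Step 4 can simply be added.

*Step 2: the order of $b_n$.* Fix $\eta\in(0,2^{-r})$. By Lemma 5(b) and (8), there is $\delta>0$ such that $g_{\lceil n/2\rceil}\le\eta$ on $\{|x|\le\delta n\}$ for all large $n$. Since $\Pi Q^k\le\Pi$,
$$b_n=\Pi Q^{\lfloor n/2\rfloor}\big(g_{\lceil n/2\rceil}\big)\le\eta\,b_{\lfloor n/2\rfloor}+\bar\pi(\delta n).$$
Lemma 3 gives $b_n=O(\bar\pi(t))$. By (2), it follows that $q_n=O(\bar\pi(t)/n)$.

*Step 3: states near the centre contribute little.* Since $\nu=\Pi(\cdot\mid F)$ and $JF=F$, the measure $\Pi(dz)Q(z,dz')$ inherits the symmetry of Lemma 1(a). That is, the adjoint of $Q$ in $L^2(\Pi)$ is $JQJ$. So for every function $\varphi\ge0$ of the position alone,
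$$\Pi(\varphi\,g_n)=\Pi Q^n(\varphi).\tag{11}$$
Let $\delta>0$ and $G=\{|x|\le\delta t\}$. For $n\ge1/\delta$, (8) provides an integer $m\le M\delta n$ with $g_m\le1/2$ on $G$. Then $\mathbf 1_G\le2(1-g_m)$, so
$$\Pi(\mathbf 1_G\,g_n)=\Pi Q^n(G)\le2(b_n-b_{n+m})\le2m\,q_n\le M\delta\,\bar\pi(t),\tag{12}$$
where $M$ does not depend on $\delta$.

*Step 4: the constant.* Let $0\le p<r$. By self-similarity, $\mathbf P^*_{\rho\omega,w}(\zeta>1)=\mathbf P^*_{\omega,w}(\rho\zeta>1)$. For each $(\omega,w)$, (9) applies to all but countably many $\rho$. By (10) and dominated convergence,
$$\frac1{t^p\,\bar\pi(t)}\int_{|x|>\delta t}|x|^p\,g_n\,d\Pi\ \longrightarrow\ \int_\delta^\infty r\rho^{p-r-1}\,\mathbf P^*(\rho\zeta>1)\,d\rho .$$
As $\delta\downarrow0$, the right side increases to $\frac r{r-p}\mathbf E^*[\zeta^{r-p}]$. Taking $p=0$ and using Step 2 shows that $K<\infty$. By (12), the region $|x|\le\delta t$ would add at most $M\delta^{1+p}$ to the left side. Therefore
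$$\int|x|^p\,g_n\,d\Pi\ \sim\ \frac r{r-p}\,\mathbf E^*[\zeta^{r-p}]\;t^p\,\bar\pi(t),\qquad\text{and in particular}\qquad b_n\sim K\,\bar\pi(t).\tag{13}$$

Choose $R$ with $F\subseteq\{|x|\le R\}$. A path with $|X_{t/2}|>t/2+R$ avoids $F$ throughout $[0,t]$. Starting in stationarity gives $b_n\ge\bar\pi(t/2+R)$, and hence $K\ge2^r$.

*Step 5: conclusion.* By (13), Proposition 4 applies, so $g_n(z)=o(b_n)$ for almost every $z$. If the tails are isotropic, this holds for every $z$, by Lemma 5(a) and (8) with $\beta\in(r,r+1)$. Fix such a $z$.

Write a general time as $t=nt_0+t'$ with $0\le t'<t_0$, and let $\chi_t=\Pi Q^nP^{t'}$. Applying $P^{t'}$ to (3) gives
$$P^t(z,\cdot)-\Pi=b_n\Pi-\chi_t+o(b_n)$$
in total variation. The positive measures $b_n\Pi$ and $\chi_t$ both have mass $b_n$. By (12), $\chi_t$ gives mass $o(b_n)$ to each fixed bounded set. Hence $\|b_n\Pi-\chi_t\|_{TV}\sim2b_n\sim2K\bar\pi(t)$, which proves the first limit.

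For the second limit, the hypotheses of (4) hold because the speed is 1. For the same reason $P^{t'}f\le Mf$, and $P^{t'}f/f\to1$ as $|x|\to\infty$, uniformly in $v$ and $t'$. So
$$\|P^t(z,\cdot)-\Pi\|_f=\chi_t(f)+o(n^pb_n)=(1+o(1))\,\Pi Q^n(f)+o(n^pb_n).$$
The result now follows from (11) and (13). ∎

For isotropic tails, $K$ depends only on $d$, $r$ and $s$, and we write it as $K(d,r,s)$. For the standard example of [15] we obtain:

**Corollary 9.** *Let $d\ge2$ and $r,s>0$. Let $\pi(x)\propto(1+|x|^2)^{-(r+d)/2}$ on $\mathbf R^d$, and $\gamma(x)=s/|x|$. Then for every $z$,*
$$\lim_{t\to\infty}t^r\,\|P^t(z,\cdot)-\Pi\|_{TV}=\frac{4\,\Gamma(\frac{r+d}2)}{r\,\Gamma(\frac r2)\,\Gamma(\frac d2)}\;K(d,r,s)\ \in(0,\infty).$$

**Proof.** We have $\int_0^\infty\rho^{d-1}(1+\rho^2)^{-(r+d)/2}\,d\rho=\Gamma(\frac r2)\Gamma(\frac d2)\big/2\Gamma(\frac{r+d}2)$, while the same integral over $(t,\infty)$ is asymptotic to $t^{-r}/r$. Now apply Theorem 8. ∎

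**Remark.** For anisotropic tails, we do not know whether the exceptional null set in Theorem 8 is always empty.

## 6. The Constant in One Dimension.

When $d=1$, the whole law of $\zeta$ can be found.

**Theorem 10.** *For all $r>0$ and $s\ge0$,*
$$K(1,r,s)=\frac{2^r\,\Gamma(r+1+s/2)}{\Gamma(r+1)\,\Gamma(1+s/2)} .$$
*In particular, if (A1) and (A2) hold with $d=1$ and $s=0$, then $\|P^t(z,\cdot)-\Pi\|_{TV}\sim2\,\bar\pi(t/2)$ for every $z$.*

**Proof.** Put $a=s/2$ and $\kappa=\Gamma(r+1+a)/(\Gamma(r+1)\Gamma(1+a))$. The cosine $C$ takes the values $\pm1$. In real time it switches from $+1$ to $-1$ at rate $(r+1+a)/|Y|$, and back at rate $a/|Y|$.

Define $G_\pm$ on $[0,1)$ by $G_\pm(0)=0$ and
$$G_+'(\eta)=\kappa(r+1+a)\,\eta^r(1-\eta)^a,\qquad G_-'(\eta)=\kappa a\,\eta^r(1-\eta)^{a-1}.$$
With $G_\pm(1)=1$, these are the $\mathrm{Beta}(r+1,a+1)$ and $\mathrm{Beta}(r+1,a)$ distribution functions. (If $a=0$, the second law is the point mass at 1.) Differentiation shows that $G_+-G_-=\kappa\eta^{r+1}(1-\eta)^a$ on $[0,1)$. Hence
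$$\eta\,G_+'=(r+1+a)(G_+-G_-),\qquad\eta(1-\eta)\,G_-'=a\,(G_+-G_-).\tag{14}$$

Fix $T>1$, start with $|Y_0|=1$, and let $\eta_t=2|Y_t|/(|Y_t|+T-t)$. Then $d\eta/dt$ equals $\eta/|Y|$ when $C=+1$, and $-\eta(1-\eta)/|Y|$ when $C=-1$. By (14), $G_{C_t}(\eta_t)$ is a bounded martingale, if we stop it when $\eta_t$ reaches 1 or at time $\zeta$.

If $\zeta>T$, then $\eta_t$ reaches 1, necessarily with $C=+1$, and the martingale ends at 1. If $\zeta<T$, then $|Y_t|<T-t$ throughout and $\eta_t\to0$, so it ends at 0. Hence $\zeta>T$ has probability $G_{C_0}(2/(1+T))$ for all but countably many $T$. In other words, given $C_0$, the variable $2/(1+\zeta)$ has distribution function $G_{C_0}$.

For $a>0$, we average over $C_0=\pm1$ and substitute $w=1-\eta$ to get
$$K=\frac\kappa2\int_0^1(1+w)^r\big[(r+1+a)w^a+aw^{a-1}\big]\,dw=\frac\kappa2\Big[w^a(1+w)^{r+1}\Big]_0^1=2^r\kappa .$$
For $a=0$, we get $K=\frac12\big(1+(r+1)\int_0^1(1+w)^r\,dw\big)=2^r$. The last claim follows from Theorem 8, since $\bar\pi(t/2)\sim2^r\bar\pi(t)$. ∎

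So the bound $K\ge2^r$ of Theorem 8 is attained, and in one dimension $K$ is strictly increasing in $s$.

## 7. The Constant in High Dimensions.

In high dimensions, refreshing too rarely is also costly. Let $\mathcal T$ be the real-valued process which increases at unit speed and jumps from $y$ to $-y$ at rate $y^+$, started from its stationary law $N(0,1)$. Define
$$D(\sigma)=\int_0^\infty e^{-\sigma u}\,\mathbf E[\mathcal T_0\mathcal T_u]\,du,\qquad0<\sigma<\infty .$$
The function $8D$ appears in [3, Section 2.2], where it is shown to be continuous and to tend to zero at both ends. We set $D(0)=D(\infty)=0$. If $T'$ is an independent exponential variable with rate $\sigma$, then stationarity gives
$$\mathbf E\Big[\Big(\int_0^{T'}\mathcal T_u\,du\Big)^2\Big]=\frac{2D(\sigma)}\sigma .\tag{15}$$
In particular, $D>0$ on $(0,\infty)$.

**Theorem 11.** *Fix $r>0$. Let $d\to\infty$, with $s_d>0$ and $s_d/\sqrt d\to\sigma\in[0,\infty]$. Then the isotropic constant satisfies*
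$$\lim_{d\to\infty}\frac{K(d,r,s_d)}{d^{3r/2}}=\frac1{\Gamma(r+1)\,D(\sigma)^r},$$
*where the right side is $+\infty$ if $\sigma\in\{0,\infty\}$. Consequently,*
$$\inf_{s>0}K(d,r,s)\ \sim\ \frac{d^{3r/2}}{\Gamma(r+1)\,(\max D)^r}.$$
*An arbitrary sequence $s_d$ satisfies $K(d,r,s_d)\sim\inf_sK(d,r,s)$ if and only if every limit point of $s_d/\sqrt d$ in $[0,\infty]$ maximises $D$.*

To prove this, we cut the path at its refreshes. Write $s=s_d$, $D=D(\sigma)$ and $h=1/(sd^{3/2})$. Let $\xi^0$ be the log-radius of the tail process without refreshes, started from $\Psi\otimes\Psi$. Let $T$ be an independent exponential variable with rate $s$, and put
$$L=\xi^0_T,\qquad A=e^L,\qquad B=s\int_0^Te^{\xi^0_u}\,du .$$
By isotropy and scaling, $Z:=d^{-3/2}\zeta$ can be written in terms of i.i.d. copies of $(A,B)$ as
$$Z=h\sum_{k\ge1}A^{(1)}\cdots A^{(k-1)}B^{(k)} .\tag{16}$$
So $Z$ is a perpetuity. Lemma 1(b) says that $\mathbf E[A^{r+1}]=1$, which is the Cramér condition familiar from [10]. We need the following moment estimates, in which $\|\cdot\|_k$ is the $k$-th mean norm.

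**Lemma 12.** *In the setting of Theorem 11, fix $k\ge1$ and $c\ge0$. Then $\|L\|_k\to0$ and $\|B-sT\|_k\to0$, and*
$$\mathbf E\big[|L|^3e^{c|L|}\big]=o(h),\qquad\mathbf E[L^2]=2Dh+o(h),\qquad\mathbf E[L]=-(r+1)Dh+o(h).$$

**Proof.** Without refreshes, the cosine satisfies $dC/du=1-C^2$, and changes sign at rate $(r+d)C^+$. Write $C=\tanh\theta$ and $\ell(\theta)=\log\cosh\theta$. Then $d\theta/du=1$ between sign changes, and
$$\xi^0_u=\int_0^uC_{u'}\,du'=\ell(\theta_u)-\ell(\theta_0).\tag{17}$$
The process $\theta$ evolves as the product of position and velocity for a one-dimensional sampler with potential $(r+d)\ell$. So it has a stationary density proportional to $e^{-(r+d)\ell}$.

Suppose first that $\theta_0$ has this density. Since $\int\cosh^{-m}\theta\,d\theta$ is asymptotic to a constant times $m^{-1/2}$, the mean of $e^{(r+d)\ell(\theta_u)/2}$ is bounded in $d$ and $u$. Hence $\|\ell(\theta_u)\|_k\le M/d$. As $C^2\le2\ell$, we also have $\|C_u\|_k\le M/\sqrt d$. By (17) and the Cauchy–Schwarz inequality, for all large $d$ and all $u$,
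$$\mathbf E\big[|\xi^0_u|^k\,e^{c|\xi^0_u|}\big]\le M\min\big(1/d,\ u/\sqrt d\big)^k .\tag{18}$$

In fact $C_0$ has density proportional to $(1-C^2)^{(d-3)/2}$ (see [15, Lemma 10]), so $\theta_0$ has density proportional to $e^{-(d-1)\ell}$. Its ratio to the stationary density is at most $e^{(r+1)\ell}$, whose stationary second moment is bounded in $d$. By Cauchy–Schwarz again, (18) holds for the true initial law too.

It follows that $\|B-sT\|_k\le\|sT\|_k\,\sup_u\|e^{\xi^0_u}-1\|_k=O(1/d)$. It also follows that
$$\mathbf E\big[|L|^ke^{c|L|}\big]\le M\delta^k,\qquad\delta:=\min\Big(\frac1d,\frac1{s\sqrt d}\Big),\qquad\frac{\delta^2}h=\min\Big(\frac s{\sqrt d},\frac{\sqrt d}s\Big).$$
This gives $\|L\|_k\to0$ and the third-moment estimate. It also gives the second-moment estimate when $\sigma\in\{0,\infty\}$.

Suppose that $0<\sigma<\infty$. The process $y_u=\sqrt d\,C_{u/\sqrt d}$ moves at speed $1-y^2/d$ and changes sign at rate $(1+r/d)y^+$. Its initial law tends to $N(0,1)$. By the thinning argument of Lemma 6, it converges to $\mathcal T$ locally uniformly under a suitable coupling. Hence
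$$d\cdot L=\int_0^{\sqrt d\,T}y_u\,du$$
converges in law to $\int_0^{T'}\mathcal T_u\,du$. Its third absolute moments are bounded, so (15) gives $d^2\,\mathbf E[L^2]\to2D/\sigma$. Since $d^2h\to1/\sigma$, this is the second-moment estimate.

Finally, expanding $\mathbf E[e^{(r+1)L}]=1$ gives $\mathbf E[L]=-\frac{r+1}2\mathbf E[L^2]+o(h)$. ∎

**Proof of Theorem 11.** We must find the limit of $\mathbf E[Z^r]$. By passing to subsequences, we may assume that $Z$ converges in law to some $Z_\infty\in[0,\infty]$, and that either $h\to0$ or $h$ is bounded below.

If $h$ is bounded below, then $\sigma=0$. By Lemma 12, the sum of the first $N$ terms of the series in (16) converges in law to a sum of $N$ independent standard exponentials. Since $N$ is arbitrary, $Z_\infty=\infty$, and so $\mathbf E[Z^r]\to\infty$.

Now suppose that $h\to0$. Fix $\alpha>0$, and let $\varphi(y)=e^{-\alpha y}$. The first three derivatives of $l\mapsto\varphi(e^ly)$ are bounded uniformly in $l$ and $y\ge0$. Taylor's theorem and Lemma 12 therefore give, uniformly in $y\ge0$,
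$$\mathbf E\big[\varphi(Ay+hB)\big]-\varphi(y)=h\Big[D\big(y^2\varphi''(y)-ry\varphi'(y)\big)+\varphi'(y)\Big]+o(h).$$
By (16), the left side integrates to zero against the law of $Z$. Dividing by $h$ and taking limits, we find that $\phi(\alpha)=\mathbf E[e^{-\alpha Z_\infty}]$ satisfies
$$D\,\big(\alpha\phi''-r\phi'\big)=\phi,\qquad\alpha>0.\tag{19}$$
If $D=0$, then $\phi=0$. So again $Z_\infty=\infty$ and $\mathbf E[Z^r]\to\infty$.

Suppose that $D>0$, and choose $p$ with $\max(1,r)<p<r+1$. By Lemma 12,
$$1-\mathbf E[A^p]=D\,p\,(r+1-p)\,h+o(h).$$
Minkowski's inequality in (16) then shows that $\|Z\|_p\le h\|B\|_p/(1-\|A\|_p)$ is bounded. Hence $Z_\infty<\infty$ almost surely, and $\mathbf E[Z^r]\to\mathbf E[Z_\infty^r]$.

It remains to identify $Z_\infty$. We have $\phi(0+)=1$. Every Laplace transform of a probability law satisfies $\phi'\to0$ and $\alpha\phi''\to0$ at infinity, so (19) gives $\phi(\infty)=0$. These boundary values determine the solution, since by (19) the difference of two solutions has neither a positive maximum nor a negative minimum.

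Let $G$ have the $\mathrm{Gamma}(r+1,1)$ distribution. The variable $1/(DG)$, which is Dufresne's perpetuity [6], has density $\psi(y)\propto y^{-r-2}e^{-1/(Dy)}$. This satisfies $(Dy^2\psi)'=(1-rDy)\psi$, so integration by parts shows that its Laplace transform solves (19). Therefore $Z_\infty$ has the law of $1/(DG)$, and
$$\mathbf E[Z_\infty^r]=D^{-r}\,\mathbf E[G^{-r}]=\frac1{\Gamma(r+1)\,D^r}.$$
This proves the limit. The statements about the infimum follow by applying it along subsequences on which $s_d/\sqrt d$ converges in $[0,\infty]$. ∎

**Remark.** The Monte Carlo calculations in [3] place the maximum of $D$ near $\sigma=1.424$. Together with Theorem 11, this suggests a refresh rate of about $1.42\sqrt d/|x|$ in isotropic tails, for any fixed $r$. We have not proved that the maximiser is unique. Note also that we let $t\to\infty$ before $d\to\infty$, and that we measure process time rather than computational cost.

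## 8. Time Reversal and Minorisation.

It remains to prove the two lemmas of Section 2. We write $\mathcal A$ for the generator of the sampler, and $C=x\cdot v/|x|$.

**Proof of Lemma 1.** If $\gamma$ is continuous, then all rates are bounded and there is no explosion. If $\gamma(x)=s/|x|$, consider the function $-\log|x|-C/s$. The straight-line motion contributes $-C/|x|-(1-C^2)/(s|x|)$ to its generator. Refreshes contribute $C/|x|$, and reflections contribute at most $2\sup|\nabla U|/s$. The total is bounded above. By Dynkin's formula, the probability of reaching radius $\delta$ before a fixed time tends to zero with $\delta$. So again there is no explosion.

A path on $[0,t]$ is specified by its initial state, its event times and types, and the velocities drawn at its refreshes. Give the initial state the measure $e^{-U(x)}dx\,\Psi(dv)$. With respect to Lebesgue measure for the position and the times, and $\Psi$ for each velocity, the path then has density
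$$e^{-U(X_0)}\exp\Big(-\int_0^t\big[\lambda(X,V)+\gamma(X)\big]\Big)\prod_{\text{reflections}}\lambda(X,V_-)\prod_{\text{refreshes}}\gamma(X),\tag{20}$$
where $V_-$ is the velocity just before the event.

Now run the path backwards and negate its velocities. This preserves the reference measure. Indeed, for fixed event times and types, it acts on the remaining variables by a composition of straight-line flights, reflections, sign changes and exchanges of velocity variables. It also preserves (20), because
$$\int_0^t\big[\lambda(X,V)-\lambda(X,-V)\big]=U(X_t)-U(X_0),$$
and because $\lambda(x,-v')=\lambda(x,v)$ when $v'$ is the reflection of $v$. This proves (a).

For (b), apply the same reversal to paths of the tail process which contain no refresh. Multiply their density by the refresh rates at both endpoints, and integrate over $t$. This shows that the chain of refresh positions is reversible with respect to $|y|^{-1}e^{-U_0(y)}dy$, which is a multiple of $\rho^{-r-2}\,d\rho\,\mu(d\omega)$. The next refresh always occurs before $\zeta$, so this measure is invariant. Evaluating it on $\{|y|>1\}$ and using self-similarity,
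$$\frac1{r+1}=\int_0^\infty\rho^{-r-2}\,\mathbf P^*(\rho A_k>1)\,d\rho=\frac{\mathbf E^*[A_k^{r+1}]}{r+1}.\qquad∎$$

**Proof of Lemma 2.** First let $d\ge2$. Suppose that on the ball of radius $t$ about $x$, all rates are bounded above and $\gamma$ is bounded below by a positive constant. We claim that
$$P^t\big((x,v),\,dy\,dw\big)\ \ge\ c\,\mathbf 1_{|y-x|\le t/2}\;dy\,\Psi(dw),\tag{21}$$
where $c$ depends only on $d$, on these bounds, and locally uniformly on $t>0$.

To see this, consider paths with no reflection and exactly two refreshes. Let these occur at times $t_1\in(0,t/10)$ and $t_1+l$, with new velocities $w'$ and $w$. The final position is
$$y=x+t_1v+(t-t_1)w+l\,(w'-w).$$
Fix $t_1$ and $w$. As $(l,w')$ ranges over $(0,t-t_1)\times(\mathbf S\setminus\{w\})$, the point $y$ ranges bijectively over the open ball of radius $t-t_1$ about $x+t_1v$. This ball contains $\{|y-x|\le t/2\}$, and the Jacobian is $l^{d-1}(1-w\cdot w')\le2t^{d-1}$. This proves (21).

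Take $t_0=1/2$, and let $F$ correspond to a ball of radius $1/8$ whose centre is at distance 2 from the origin. Then (a) follows from (21).

For (b), let $\mathcal K$ be a large closed ball if $\gamma$ is continuous, and a large annulus $\{\delta\le|x|\le R\}$ if $\gamma(x)=s/|x|$. The set $\mathcal K$ is compact and connected. Applying (21) along chains of small overlapping balls gives a time $t_*$ such that $P^t((x,v),F)$ is bounded below for $x\in\mathcal K$, $v\in\mathbf S$ and $t\in[t_*,t_*+2t_0]$. This proves (b) for continuous $\gamma$.

If $\gamma(x)=s/|x|$, we must also consider starting points with $|x|<\delta$. As $x\to0$,
$$\mathcal A\big(x\cdot v+s|x|\big)=1+O(|x|).$$
By Dynkin's formula, for small $\delta$ the mean exit time from $\{|x|<\delta\}$ is at most $4(1+s)\delta$. So for small $\delta$, the process reaches $\mathcal K$ by time $t_0$ with probability at least $1/2$. The strong Markov property now gives (b), for any $n$ with $nt_0\in[t_*+t_0,t_*+2t_0]$.

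Finally let $d=1$, and take $F=[-1,1]\times\{\pm1\}$. Let $R\ge1$ be so large that $xU'(x)>0$ for $|x|\ge R$, and start with $|x|\le R$. Consider paths with no refresh and with only the following reflections: one in $[R,R+1]$ if the initial velocity is $+1$; then one at a point $-a<-R$; and then one more in $[R,R+1]$ if the final velocity is to be $-1$.

With the other reflection points fixed, the position at time $t$ is an affine function of $a$ with slope $\pm2$. For each large $t$, every final position in $[-1,1]$ is attained by some $a\in(R,t)$. The joint density of the reflection points is bounded below on these ranges. Hence, for each large $t$, we have $P^t((x,v),\cdot)\ge c\,\nu$ uniformly over $|x|\le R$ and $v=\pm1$. This gives both (a) and (b). ∎
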